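# ON RELABELING STIMULI IN A MAJORITY NETWORK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A layer of threshold elements followed by a majority vote can realize every dichotomy of binary vectors. Horibe [8] proves this by moving one stimulus at a time from one class to the other. Each move may raise the number of neurons from $N$ to $2N+1$, since all $N$ votes may be against the new label. After $q$ moves the count is $2^q(N+1)-1$. This is the source of his estimates in terms of the size of the smaller class and of the distance from linear separability.

Correcting each stimulus separately gives $N+q(N+1)$ neurons, and we know of no earlier bound of smaller order that is independent of the dimension $n$. The bounds of order $q/n$ due to Baum [2] require general position. Johnston's theorem [9] on exact hyperplane covers gives $O(2^n/n^2)$ neurons for every classification. The effect of changing a few labels has been studied for general circuits [10] and for nearest-neighbor and min-plus representations [15]. In those models the cost of a change does not depend on the size of the given representation.

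In this paper we ask whether the doubling is really necessary, and how soon it can recur. Let $\Phi(N,q)$ be the number of neurons needed, in the worst case, after $q$ labels are changed in a classification realized by $N$ neurons. The new network may be designed from scratch. We prove that

$$\Phi(N,1)=2N+1,\qquad \Phi(N,q)\le 2N+4^q .$$

Thus the first doubling is exactly necessary, while any fixed number of further changes costs only an additive constant. For general $q\ge2$, putting $t=2+q/\log(Nq)$, we prove

$$c\,N\frac{\sqrt t}{(\log t)^3}\le\Phi(N,q)\le C\,Nt .$$

Hence *relabeling costs a bounded factor if and only if $q=O(\log N)$*, and the additive term above must be exponential in $q$. For fixed $N$ the upper bound is attained. In particular the true order of Horibe's estimate $2^q-1$ is $q/\log q$.

## 2. Formulation and definitions.

The *stimuli* are the points of $Q^n=\{0,1\}^n$. A *neuron* is a function $h=\operatorname{sgn}a$, where $a$ is a real affine form with no zero on $Q^n$. The constants $\pm1$ are neurons, and so is the negative of a neuron.

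A *classification* is a function $f:Q^n\to\{\pm1\}$. A *network* for $f$ is a sum $V=h_1+\cdots+h_N$ of an odd number of neurons, not necessarily distinct, such that $fV\ge1$ on $Q^n$. The least such $N$ is denoted by $\nu(f)$. Adding the constants $1$ and $-1$, we obtain networks of every larger odd size.

For odd $N$ and $q\ge1$ put

$$\Phi(N,q)=\sup\{\nu(f');\ \nu(f)\le N,\ f'\ne f\text{ at no more than }q\text{ stimuli}\},$$

where $n$ is arbitrary. This function is nondecreasing in both variables. It does not change if, as in [8], we allow classifications defined on only a part of $Q^n$, because such an $f$ can be extended by $\operatorname{sgn}V$.

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants, which may vary from line to line. For a binary vector $x$, $|x|$ is its number of ones. A *flat* is an affine subspace, $\operatorname{aff}A$ is the least flat containing $A$, and $[A]$ is the indicator function of $A$. The points of a $d$-dimensional flat are determined by some $d$ of their coordinates, so the flat contains at most $2^d$ stimuli.

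All our constructions use the following variant of the familiar pair of close hyperplanes [2].

LEMMA 1. *If $F$ is a flat and $h$ is a neuron, then $2[F]h$ is, on $Q^n$, a sum of two neurons.*

*Proof.* Let $h=\operatorname{sgn}a$. A generic combination $\ell$ of the equations of $F$ vanishes on $F$ and at no stimulus outside $F$. For small $\varepsilon>0$ we have $2[F]h=\operatorname{sgn}(\varepsilon a+\ell)+\operatorname{sgn}(\varepsilon a-\ell)$. q.e.d.

## 3. Doubling.

The first theorem shows that the induction step of [8] cannot be improved even by one neuron, but that it need not be repeated.

THEOREM 1. *For every odd $N$ and every $q\ge1$,*

$$2N+1\le\Phi(N,q)\le 2N-1+2^{q-1}(2^{q-1}+1).$$

*In particular $\Phi(N,1)=2N+1$.*

*Proof.* Upper bound.

Let $V=\sum_{j=1}^Nh_j$ be a network for $f$, and let $F$ be the flat spanned by the relabeled stimuli. It contains $P\le2^{q-1}$ stimuli. Following the rounding argument of [3], take a vertex $\alpha$ of the nonempty polytope

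$$\Big\{\alpha\in[-1,1]^N;\ \sum_j\alpha_jh_j(x)=0\text{ for all }x\in F\cap Q^n\Big\}.$$

At most $P$ of its coordinates lie in $(-1,1)$. Round each $\alpha_j$ to a nearest sign $\varepsilon_j$. Then $U=\sum\varepsilon_jh_j$ takes odd values and satisfies $|U|\le P$ on $F\cap Q^n$. Reversing all signs if necessary, we may assume that at most $(N-1)/2$ of them are negative.

By Lemma 1, the function $V-\sum_{\varepsilon_j=-1}2[F]h_j$ is a sum of at most $2N-1$ neurons. It equals $V$ off $F$ and $U$ on $F$. For each stimulus $x\in F$, add $(|U(x)|+1)/2$ copies of $2f'(x)[\{x\}]$. This takes at most $P(P+1)$ more neurons and gives a network for $f'$.

Lower bound.

Let $K$ be large in terms of $N$. Take $2N$ blocks $X_1,\dots,X_N,Y_1,\dots,Y_N$ of $K$ coordinates each, and write $x_j,y_j$ for the corresponding parts of a stimulus. Since $N$ is odd, there are signs $\varepsilon_{ij}$ with $\sum_{j\ne i}\varepsilon_{ij}=0$ for every $i$. Put

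$$h_j=\operatorname{sgn}\Big(|x_j|-\tfrac32+(K+2)\sum_{i\ne j}\varepsilon_{ij}|y_i|\Big),\qquad f=\operatorname{sgn}\sum_jh_j .$$

If $y_i\neq0$ and all other $y_j$ vanish, then $h_j=\varepsilon_{ij}$ for $j\ne i$. At such stimuli

$$f=\operatorname{sgn}\big(|x_i|-\tfrac32\big).\tag{1}$$

We have $f(0)=-1$. Let $f'$ be obtained by relabeling $0$, and suppose that $f'$ has a network given by $2N-1$ affine forms. We shall find $N$ of these forms which are negative at $0$. This contradicts $f'(0)=1$.

We first shrink the blocks $X_j$ so that each of the forms has the following properties.

(i) On each $X_j$ its coefficients are all nonnegative or all nonpositive.

(ii) For $i\ne j$, either all its coefficients on $X_i$ are at most all those on $X_j$ in absolute value, or the same holds with $i$ and $j$ exchanged.

For (i), keep the coordinates with the more frequent sign. For (ii), compare the medians of the absolute values on the two blocks. Keep the lower half of the block with the smaller median and the upper half of the other. The number of halvings depends only on $N$, so we can retain $K'$ coordinates in each of the $2N$ blocks, where $K'\to\infty$ with $K$. Number them $1,\dots,K'$, and set the discarded coordinates to zero.

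Fix $i$. Let $e_r$ be the unit vectors of $X_i$, and let $Z_1,\dots,Z_N$ be the blocks $Y_i$ and $X_j$ $(j\ne i)$. Given

$$1\le r_0<s_0<r_1<s_1<\cdots<r_N<s_N\le K',$$

let $z$ have ones exactly on the intervals $[r_l,s_l)$ of the blocks $Z_l$, $1\le l\le N$. By (1), the stimulus $z+e_{r_0}$ is negative and $z+e_{r_0}+e_{s_0}$ is positive. Hence one of the forms satisfies

$$a(z+e_{r_0})<0<a(z+e_{r_0}+e_{s_0}).\tag{2}$$

Color the tuple by such a form. By Ramsey's theorem, for large $K'$ there are numbers

$$\alpha_0<\beta_0<\gamma_0<\cdots<\alpha_N<\beta_N<\gamma_N$$

all of whose increasing $(2N+2)$-tuples have the same color $a_i$.

Let $z'$ and $z''$ correspond to the intervals $[\alpha_l,\beta_l)$ and $[\beta_l,\gamma_l)$. Then $z'+z''$ corresponds to $[\alpha_l,\gamma_l)$. Three applications of (2) give

$$a_i(0)=a_i(z'+e_{\alpha_0})+a_i(z''+e_{\beta_0})-a_i(z'+z''+e_{\alpha_0}+e_{\beta_0})<0 .$$

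It remains to show that $a_1,\dots,a_N$ are distinct. Let $w$ be the coefficient of $e_{\beta_0}$ in $a_i$. By (2), $a_i(z+e_{\alpha_0})$ lies in $(-w,0)$ whenever each interval of $z$ has its ends in the corresponding triple. Change the interval in a single block $Z_l=X_j$ from $[\alpha_l,\beta_l)$ to $[\alpha_l,\gamma_l)$. It follows that a nonempty sum of coefficients of $a_i$ on $X_j$ has absolute value less than $w$. By (i), some coefficient of $a_i$ on $X_j$ is strictly smaller in absolute value than one on $X_i$. If $a_i=a_j$, the same holds with the blocks exchanged, contrary to (ii). q.e.d.

## 4. On a sufficient number of neurons.

The upper bound of Theorem 1 is useful only for small $q$. For large $q$ we shall multiply $V$ by a combination of flats which is negative exactly at the relabeled stimuli. The difficulty is that a flat through chosen stimuli may contain others. For instance, any three of the vectors $1^i0^{n-i}$ span a plane containing a stimulus not of this form.

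We treat high and low dimensions separately. The first lemma is of Sylvester–Gallai type (cf. [4]), but involves two sets.

LEMMA 2. *Let $B\subset A\subset Q^n$, $|A|\le q$, and let $k,r$ be positive integers. Suppose that $B$ has no affinely independent $k$-element subset $S$ with $A\cap\operatorname{aff}S=S$. Then all but at most $(q\log q)/r$ points of $B$ lie in a flat of dimension less than $kr$.*

*Proof.* Replace each $x$ by $(1,x)$ and use linear spans. Distinct stimuli are then not proportional. Put $K_0=\{0\}$. Given $K_i$, choose a maximal set $S_i\subset B$ which is linearly independent modulo $K_i$ and satisfies $A\cap\operatorname{span}S_i=S_i$. Put $K_{i+1}=K_i\oplus\operatorname{span}S_i$. Both properties of $S_i$ pass to subsets, so $|S_i|<k$. It therefore suffices to bound the size of $B'=B\setminus K_r$, which we may assume nonempty.

Let $x\in B'$ and $i<r$. The sum $\mathbb Rx+\operatorname{span}S_i+K_i$ is direct. By maximality, $A$ has a point outside $S_i\cup\{x\}$ of the form

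$$y_i(x)=\alpha x+s,\qquad s\in\operatorname{span}S_i ,$$

and necessarily $\alpha\ne0$ and $s\ne0$.

Let $E_i(x)$ be the equivalence class of the points of $A$ congruent modulo $K_i$ to a nonzero multiple of $x$. Then $E_i(x)\subset E_{i+1}(x)$, and directness gives $y_i(x)\in E_{i+1}(x)\setminus E_i(x)$. Moreover $y_i$ is injective on $B'\cap E_i(x)$. Indeed, if $x'=\beta x+\kappa$ with $\kappa\in K_i$ and $y_i(x')=y_i(x)$, then comparing components in $K_i$ gives $\kappa=0$, so that $x'=x$.

Writing $a_i(x)=|E_i(x)|$ and $b_i(x)=|B'\cap E_i(x)|$, we thus have $a_{i+1}\ge a_i+b_i$. Also $\sum_{x\in B'}a_i(x)/b_i(x)\le q$, since the classes are disjoint. From $\log(1+u)\ge u$ on $[0,1]$ and the Schwarz inequality,

$$\sum_{x\in B'}\log\frac{a_{i+1}(x)}{a_i(x)}\ge\sum_{x\in B'}\frac{b_i(x)}{a_i(x)}\ge\frac{|B'|^2}{q}.$$

Summing over $i<r$, we obtain $r|B'|^2/q\le|B'|\log q$. q.e.d.

In low dimension we use the Sauer–Shelah lemma [18, §8.3]: a subset of $Q^D$ with more than $\sum_{i<m}\binom Di$ points shows all $2^m$ patterns on some $m$ coordinates. Johnston [9] uses it for the same purpose in dense sets. For our sparser sets that argument loses a factor $\log\log q$. We recover this factor by the coin-weighing method of Erdős and Rényi [6], together with a count in the manner of Odlyzko [12].

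LEMMA 3. *Let $q$ be sufficiently large, $L=\log q$ and $k=\lfloor L/1000\rfloor$. If $B\subset Q^n$ has at least $q/L$ points and lies in a flat of dimension $D\le L^5$, then $B$ has a $k$-element subset $S$ with $Q^n\cap\operatorname{aff}S=S$.*

*Proof.* Projecting on $D$ coordinates which determine the points of the flat, we may assume $n=D$. Put $m=\lceil10k/\log k\rceil$. For large $q$ we have $(2D)^m\le q^{1/10}$.

There are $p_1,\dots,p_k\in Q^m$ with the following property.

(P) *If $\lambda\in\{0,\pm1\}^k$, $\sum\lambda_i=1$ and $\sum\lambda_ip_i\in Q^m$, then $\lambda$ is a unit vector.*

To see this, choose the $p_i$ independently and uniformly. A vector $\lambda\in\{0,\pm1\}^k$ with sum 1, other than a unit vector, has $j\ge3$ nonzero entries. Each coordinate of $\sum\lambda_ip_i$ is then a shifted binomial variable, which lies in $\{0,1\}$ with probability at most $\min(3/4,2/\sqrt j)$. Separating $j\le\sqrt k$ from $j>\sqrt k$, we find that (P) fails with probability at most

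$$(2k+1)^{\sqrt k}(3/4)^m+3^k(2k^{-1/4})^m<1 .$$

Next, as long as some pattern on some $m$ coordinates is shown by between 1 and $\sqrt q$ of the remaining points of $B$, delete those points. At most $(2D)^m\sqrt q\le q^{3/5}$ points are deleted, so more than $(2D)^m$ remain. By the Sauer–Shelah lemma there are $m$ coordinates on which every pattern occurs, and hence occurs more than $\sqrt q$ times. Let $B_i$ be the set of points of $B$ showing $p_i$ there.

Let $E\subset\mathbb R^D$ be a linear subspace of dimension less than $k$. Call $x\in Q^D$ *bad for $E$* if $x\in E$, or if $y=\lambda x+e\in Q^D$ for some $e\in E$ and some real $\lambda\notin\{0,\pm1\}$. We claim that at most $(D+1)4^k$ points are bad.

At most $2^k$ of them lie in $E$. For the others, choose a set $I$ of $\dim E$ coordinates which determine the points of $E$, and let $\pi x$ be the point of $E$ agreeing with $x$ on $I$. Take $j$ with $(x-\pi x)_j\ne0$. Since $y-\pi y=\lambda(x-\pi x)$, the index $j$ and the restrictions of $x$ and $y$ to $I\cup\{j\}$ determine $\lambda$. They then determine $e=\pi y-\lambda\pi x$. Finally $\lambda$ and $e$ determine $x$, because $\lambda(x-x')\in\{0,\pm1\}^D$ forces $x=x'$. There are at most $D4^k$ such data, and the claim follows.

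Choose $x_i\in B_i$ independently and uniformly. Since $k(D+1)4^k<\sqrt q$, with positive probability no $x_i$ is bad for the linear span of the others. Then the $x_i$ are distinct, and any affine combination of them which lies in $Q^D$ has all its coefficients in $\{0,\pm1\}$. By (P) it is one of the $x_i$. q.e.d.

LEMMA 4. *Let $A\subset Q^n$ have at most $q$ points, $q\ge2$. There is a sum $G$ of at most $Cq/\log q$ terms $\pm[F]$, with $F$ a flat, such that $G=1$ on $A$ and $G\le0$ on $Q^n\setminus A$.*

*Proof.* For bounded $q$, use single points. Let $q$ be large, $L=\log q$, $k=\lceil L^2\rceil$ and $d=\lceil\log k\rceil$. Take a maximal disjoint family of affinely independent $k$-element sets $S\subset A$ with $A\cap\operatorname{aff}S=S$.

Label the points of each such $S$ by distinct words of $d$ bits. (See [1] for a related logarithmic description of a simplex.) Let $F_{j\epsilon}$ be the flat spanned by the points whose $j$-th bit is $\epsilon$, and put

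$$G_S=\sum_{j=1}^d\big([F_{j0}]+[F_{j1}]\big)-(d-1)[\operatorname{aff}S].$$

The flats $F_{j0}$ and $F_{j1}$ are disjoint. A point of $\operatorname{aff}S\setminus S$ has two nonzero barycentric coordinates, so for some $j$ it lies in neither. Thus $G_S=1$ on $S$, $G_S\le0$ off $S$, and $G_S=0$ on $A\setminus S$. The functions $G_S$ together have at most $3dq/k\le Cq/L$ terms.

Apply Lemma 2, with $r=k$, to the rest of $A$. All but at most $q/L$ of its points lie in a flat of dimension at most $L^5$. From these, remove sets $S$ by Lemma 3 until fewer than $q/L$ points remain, and use the single term $[\operatorname{aff}S]$ for each set. Use $[\{x\}]$ for each of the at most $2q/L$ points left over. The sum of all these functions is the required $G$. q.e.d.

From now on $q\ge2$, and

$$t=2+\frac q{\log(Nq)} .$$

THEOREM 2. *For every odd $N$,*

$$c\,\frac q{\log q}\le\Phi(N,q)\le CNt .$$

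*In particular, for classifications whose smaller class has at most $q$ stimuli, the number of neurons needed in the worst case has the order $q/\log q$. The same holds for classifications within distance $q$ of a linearly separable one.*

*Proof.* Upper bound.

Let $V$ be a network of $N$ neurons for $f$, and let $A$ be the set of relabeled stimuli.

Suppose first that $q>N$, and take $G$ from Lemma 4. The factor $1-2G$ equals $-1$ on $A$ and is at least 1 elsewhere. By Lemma 1, $V-2GV$ is a network for $f'$ with at most $N+CNq/\log q\le CNt$ neurons.

Suppose now that $q\le N$, and put $k=\lceil\frac12\log N\rceil$. We shall cancel $V$ on a small set containing $A$. Consider the faces of $Q^n$ obtained by fixing an initial segment of the coordinates. Any two of them are nested or disjoint. As long as at least $k$ points of $A$ are uncovered, choose a minimal such face containing at least $k$ uncovered points. By minimality it contains at most $2k$ of them. If some points remain at the end, choose $Q^n$ itself. We obtain faces $D_1,\dots,D_s$ with $s\le q/k+1$.

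The sets $R_i=D_i\setminus\bigcup_{j<i}D_j$ are disjoint and cover $A$. Put

$$U=\bigcup_i\big(R_i\cap\operatorname{aff}(A\cap R_i)\big).$$

Then $A\subset U$ and $|U|\le s4^k\le4sN$. Further, $[R_i]$ equals $[D_i]$ minus the indicators of the maximal chosen faces strictly inside $D_i$, and each face is subtracted for at most one $i$. Since intersections of flats are flats, $[U]$ is on $Q^n$ a sum of at most $2s$ terms $\pm[F]$. Therefore

$$2V-2[U]V+\sum_{x\in U}2f'(x)[\{x\}]+1$$

is a sum of at most $2N+12sN+1\le CNt$ neurons. It equals $2V+1$ off $U$ and $2f'+1$ on $U$, so it is a network for $f'$.

Lower bound.

Let $n=\lceil2\log q\rceil$. There are $\binom{2^n}q\ge q^q$ classifications with exactly $q$ positive stimuli, and each is at distance $q$ from a constant. There are at most $2^{n^2}$ neurons on $Q^n$ for $n\ge2$ [11]. Hence one of these classifications needs at least $(q\log q)/n^2$ neurons. q.e.d.

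## 5. A lower bound theorem.

We now show that the factor $\Phi(N,q)/N$ is unbounded as soon as $t$ is. For a signed measure $\psi$ on a finite set, write $\psi(p)=\sum_x\psi(x)p(x)$ and $\|\psi\|=\sum_x|\psi(x)|$. Put $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$, and let $\mathbf E$ denote the uniform average.

We shall construct a classification with $N$ neurons, and a measure of the same sign whose correlation with every neuron is $O(1/N)$. Nearly all of this correlation can be cancelled by a measure of small mass. That measure can in turn be replaced by a sample of $q$ points, and we relabel only these points.

The first lemma adapts Sherstov's construction [17] of a hard threshold function from random congruences. We give the proof, since we cannot afford to lose more than a constant factor.

LEMMA 5. *Let $m,M$ be positive integers such that $50$ divides $m$ and $W=mM$ satisfies $4W\le2^{m/20}$. There are $w\in\{0,\dots,M-1\}^m$ and a signed measure $\psi$ on $Q^m\times Q^m$ such that, with*

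$$\ell(x,y)=2(M|y|-w\cdot x)-1,$$

(a) *$\psi\ell\ge0$ at every point, and $\|\psi\|\ge3/2$;*

(b) *$|\psi(\chi_S)|\le8^{|S|}/W$ for every nonempty $S$;*

(c) *$|\psi(p)|\le(6k^2/W)\max_{Q^{2m}}|p|$ for every polynomial $p$ of degree at most $k$, provided $1\le k^2\le m/50$.*

*Proof.* Put $D=m/50$, $\omega=e^{2\pi i/M}$ and

$$\eta=\sum_{a=1}^{M-1}\ \sum_{|T|\le D}\big|\mathbf E_x\,\chi_T(x)\,\omega^{a\,w\cdot x}\big| .$$

Each inner average is a product of $m$ factors $(1\pm\omega^{aw_j})/2$. For uniformly random $w$, the mean of its squared modulus is therefore $2^{-m}$. There are at most $2^{0.15m}$ sets $T$, so some $w$ gives $\eta\le M2^{-0.35m}$. Fix this $w$. Since $MW\le2^{0.1m}$, we have $3^D\eta\le1/W$.

For $s=0,1$ define a measure $\mu_s$ as follows. For each $x$ such that $M$ divides $w\cdot x+s$, spread the mass $M2^{-m}$ uniformly over the pairs $(x,y)$ with $M|y|=w\cdot x+s$. The $x$-marginal has the density $\sum_{a=0}^{M-1}\omega^{a(w\cdot x+s)}$ with respect to the uniform distribution, so the total mass is within $\eta$ of 1. On the support of $\mu_s$ we have $\ell=2s-1$. Thus $\psi=\mu_1-\mu_0$ satisfies (a), and $\|\psi\|\le4$.

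Let $p$ be multilinear of degree at most $k\le D$. Replace each product of $j$ of the $y$-variables by $\prod_{i=0}^{j-1}(u-i)/(m-i)$. This gives a polynomial $\bar p(x,u)$ of degree at most $k$, which for $u=0,\dots,m$ is the average of $p(x,y)$ over $|y|=u$. Suppose that

$$|\bar p|\le3^D,\qquad|\partial\bar p/\partial u|\le\Delta/m\qquad\text{on }Q^m\times[0,m].\tag{3}$$

The polynomials $P_s(x)=\bar p\big(x,(w\cdot x+s)/M\big)$ have degree at most $D$, and their Fourier coefficients are bounded by $3^D$. The formula for the density gives $|\mu_s(p)-\mathbf EP_s|\le3^D\eta\le1/W$. Since $|P_1-P_0|\le\Delta/W$, we obtain

$$|\psi(p)|\le(\Delta+2)/W .\tag{4}$$

For (b) with $|S|=k\le D$, expand the factors $1-2y_i$ of $\chi_S$. Each quotient $(u-i)/(m-i)$ is bounded by 1 on $[0,m]$ and has derivative at most $2/m$. So (3) holds with $\Delta=2k3^k$, and $\Delta+2\le8^k$. For $|S|>D$, use $\|\psi\|\le4\le8^D/W$.

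For (c), let $|p|\le1$ on $Q^{2m}$, fix $x$, and let $H$ be the maximum of $|\bar p(x,u)|$ on $[0,m]$. By Markov's inequality for polynomials, the derivative is at most $2k^2H/m$ in absolute value. Since $|\bar p|\le1$ at the integers, $H\le1+k^2H/m$, and so $H\le2$. Thus (3) holds with $\Delta=4k^2$, and (4) gives (c). q.e.d.

To pass from polynomials to neurons, we replace each variable by a function of a fixed number of new variables, as in the pattern matrix method [16]. Put $b=60$ and

$$g(u,v)=u_1+v_1+u_2v_2+\cdots+u_bv_b\pmod2,\qquad u,v\in Q^b .$$

For $u,v\in(Q^b)^r$, let $z(u,v)\in Q^r$ be obtained by applying $g$ to the $r$ pairs of blocks. This map takes the uniform distribution to the uniform distribution.

The usual decomposition of a neuron into rectangles loses a factor growing with $r$. We avoid this loss by combining the hypercontractive estimate for rectangles (cf. [14]) with the dyadic summation of Christ and Kiselev [5]. We use Bonami's inequality [13, Ch. 9]: for a real function $a=\sum_T\hat a(T)\chi_T$ on a cube and $1\le p\le2$,

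$$\sum_T(p-1)^{|T|}\hat a(T)^2\le(\mathbf E|a|^p)^{2/p}.$$

LEMMA 6. *For every $r$ and every neuron $h$ on $Q^{2br}$,*

$$\sum_{S\subset\{1,\dots,r\}}16^{|S|}\,\big|\mathbf E\,h\,\chi_S(z)\big|\le23 .$$

*Proof.* Denote the left side by $\rho(h)$. Then $\rho$ is a seminorm and $\rho(1)=1$.

Consider first a rectangle $a(u)a'(v)$, where $a,a'$ are indicators of sets of measures $\alpha,\beta$. Let $a_S$ be the part of the Fourier expansion of $a$ whose characters involve exactly the blocks in $S$, and define $a'_S$ likewise. The kernel $(-1)^g$ has zero row and column means. It is the tensor product of a sign matrix of rank one and a Hadamard matrix, so its norm on $L^2$ of the uniform distribution is $\delta=2^{-(b-1)/2}$. Hence

$$|\mathbf E\,aa'\chi_S(z)|=|\mathbf E\,a_Sa'_S\chi_S(z)|\le\delta^{|S|}\|a_S\|_2\|a'_S\|_2 .$$

We have $16\delta\le(3/4)^b$, and the characters in $a_S$ and $a'_S$ have degree at most $b|S|$. The Schwarz inequality and Bonami's inequality with $p=7/4$ now give $\rho(aa')\le(\alpha\beta)^{4/7}$.

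Write $h=\operatorname{sgn}(\ell_1(u)+\ell_2(v))$, and order the $2^{br}$ values of $u$ by decreasing $\ell_1$. For each $v$, the set of $u$ with $h=1$ is an initial segment. Split it into dyadic intervals according to the binary expansion of its length. For a dyadic interval $I$, let $B_I$ be the set of $v$ for which $I$ is used. The rectangles $I\times B_I$ partition the set $\{h=1\}$.

There are $2^j$ intervals of measure $2^{-j}$, and their sets $B_I$ are disjoint. By Hölder's inequality they contribute at most $2^{-4j/7}2^{3j/7}=2^{-j/7}$. Therefore $\rho(h)\le1+2\sum_{j\ge0}2^{-j/7}<23$. q.e.d.

We also need the Vapnik–Chervonenkis theorem in its sharp form [18, §8.3]. For every probability measure on $Q^n$ and every $j\ge1$, there are $j$ points, possibly repeated, whose empirical measure differs from it by at most $C\sqrt{n/j}$ on every half-space.

THEOREM 3. *For every odd $N$ and every $q\ge2$,*

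$$\Phi(N,q)\ge c\,N\frac{\sqrt t}{(\log t)^3}.$$

*Proof.* By Theorem 1 we may assume $t\ge4$. Put

$$k=\lceil\log t\rceil,\qquad m=50\big(\lceil\log N\rceil+k^2\big),\qquad M=\Big\lfloor\frac{N-1}{2\cdot4^bm}\Big\rfloor .$$

If $M=0$, then $N\le Ck^2$. The assertion then follows from Theorem 2, since $q/\log q\ge t/2$.

Suppose $M\ge1$. Then $W=mM$ satisfies $cN\le W\le N$ and $4W\le2^{m/20}$. Take $\ell$ and $\psi$ from Lemma 5. With $r=2m$ and $n=4bm$, define on $Q^n$ the classification

$$f=\operatorname{sgn}\ell(z(u,v)).$$

Each coordinate $z_i$ is a sum of $4^b/2$ indicators of faces, so $\pm2z_i$ is a sum of $4^b$ neurons. Hence $\ell(z)$ is a sum of an odd number of neurons, at most $2\cdot4^bW+1\le N$. Thus $\nu(f)\le N$.

By (c) and the Hahn–Banach theorem, there is a signed measure $\tau$ on $Q^{2m}$ which agrees with $\psi$ on all polynomials of degree at most $k$, and has

$$\|\tau\|\le6k^2/W\le1/2 .$$

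Put $\sigma=\psi-\tau$. Then $\sigma(\chi_S)=0$ for $|S|\le k$. For $|S|>k$, (b) gives

$$|\sigma(\chi_S)|\le\frac{2\cdot8^{|S|}}W\le\frac{2\cdot16^{|S|}}{tW}.$$

Let a star denote the measure on $Q^n$ obtained by spreading the mass of each point uniformly over its inverse image under $z$. This preserves norms. The density of $\sigma^*$ with respect to the uniform distribution is $\sum_S\sigma(\chi_S)\chi_S(z)$. By Lemma 6, every neuron $h$ satisfies

$$|\sigma^*(h)|\le\frac{46}{tW}.\tag{5}$$

Apply the Vapnik–Chervonenkis theorem to the normalized positive and negative parts of $\tau^*$, with $\lfloor q/2\rfloor$ points each. We obtain a signed measure $\tau'$, supported on at most $q$ stimuli, such that $\|\tau'\|\le1/2$ and

$$|\tau^*(h)-\tau'(h)|\le\frac{Ck^2}W\sqrt{\frac nq}\le\frac{Ck^3}{W\sqrt t}\tag{6}$$

for every neuron $h$. Here we used $n\le Ck^2\log(Nq)$ and $q\ge\frac t2\log(Nq)$.

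Put $\varphi=\psi^*-\tau'$, so that $\|\varphi\|\ge1$. By (a), $f\varphi\ge0$ outside the support of $\tau'$. Relabel the at most $q$ stimuli where $f\varphi<0$. The resulting classification $f'$ satisfies $f'\varphi\ge0$ everywhere.

We conclude by the discriminator argument of [7]. If $V'$ is a smallest network for $f'$, then $f'V'\ge1$, and (5) and (6) give

$$1\le\|\varphi\|\le\varphi(V')\le\nu(f')\max_h|\varphi(h)|\le\nu(f')\,\frac{Ck^3}{N\sqrt t}.$$

This is the required inequality. q.e.d.

COROLLARY. *On any set of pairs $(N,q)$ with $N\ge3$ odd and $q\ge2$, the ratio $\Phi(N,q)/N$ is bounded if and only if $q/\log N$ is bounded. The ratio tends to $2$ if $N\to\infty$ and $q\le\frac13\log N$. For every fixed $K\ge2$,*

$$\sup_N\big(\Phi(N,q)-KN\big)=2^{\Theta(q)}\qquad(q\to\infty).$$

*Proof.* The number $t$ is bounded exactly when $q/\log N$ is, so the first assertion follows from Theorems 2 and 3. Theorem 1 gives the second assertion and the upper bound in the third.

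For the lower bound, let $N$ be the least odd integer above $2^{\varepsilon q}$. Then $t\to2+1/\varepsilon$. If $\varepsilon>0$ is small in terms of $K$, Theorem 3 gives $\Phi(N,q)-KN\ge N\ge2^{\varepsilon q}$ for all large $q$. q.e.d.

The order of $\Phi(N,q)$ is thus determined whenever $N$ or $t$ is bounded. When both grow, we have not determined where the factor $\Phi(N,q)/N$ lies between $\sqrt t/(\log t)^3$ and $t$.

## REFERENCES

[1] AVERKOV, G., S. KEIL, AND S. WELTGE, The relaxation complexity of the standard simplex is logarithmic. arXiv:2606.11852 (2026).

[2] BAUM, E. B., On the capabilities of multilayer perceptrons. J. Complexity **4** (1988), 193–215.

[3] BECK, J., AND T. FIALA, "Integer-making" theorems. Discrete Appl. Math. **3** (1981), 1–8.

[4] BONNICE, W., AND M. EDELSTEIN, Flats associated with finite sets in $P^d$. Nieuw Arch. Wisk. **15** (1967), 11–14.

[5] CHRIST, M., AND A. KISELEV, Maximal functions associated to filtrations. J. Funct. Anal. **179** (2001), 409–425.

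[6] ERDŐS, P., AND A. RÉNYI, On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci. **8** (1963), 229–243.

[7] HAJNAL, A., W. MAASS, P. PUDLÁK, M. SZEGEDY, AND G. TURÁN, Threshold circuits of bounded depth. J. Comput. System Sci. **46** (1993), 129–154.

[8] HORIBE, Y., On a learning network. Kōdai Math. Sem. Rep. **19** (1967), 95–102.

[9] JOHNSTON, T., Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes. arXiv:2612.40891 (2026).

[10] KRINKIN, K., A simple constructive bound on circuit size change under truth table perturbation. arXiv:2603.09379 (2026).

[11] MUROGA, S., Threshold Logic and Its Applications. Wiley (1971).

[12] ODLYZKO, A. M., On subspaces spanned by random selections of $\pm1$ vectors. J. Combin. Theory Ser. A **47** (1988), 124–133.

[13] O'DONNELL, R., Analysis of Boolean Functions. Cambridge Univ. Press (2014).

[14] RAZ, R., Fourier analysis for probabilistic communication complexity. Comput. Complexity **5** (1995), 205–221.

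[15] REDINA, L., Local modifications of nearest-neighbor and min-plus representations. arXiv:2611.13787 (2026).

[16] SHERSTOV, A. A., The pattern matrix method. SIAM J. Comput. **40** (2011), 1969–2000.

[17] SHERSTOV, A. A., Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. Combinatorica **33** (2013), 73–96.

[18] VERSHYNIN, R., High-Dimensional Probability. Cambridge Univ. Press (2018).
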